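\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ts}{\theta^\star}
\newcommand{\ls}{\ell^\star}
\newcommand{\hth}{\widehat\theta_n^N}
\newcommand{\toP}{\xrightarrow{\P}}
\newcommand{\toL}{\xrightarrow{\mathcal L}}

\title{Second moments for the noise: a short proof of the limit theorems for drift estimation from i.i.d.\ diffusions under LDP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Amorino, Gloter and Halconruy introduced a locally private estimator of the drift parameter of $N$ independent, discretely observed diffusions, and showed that it is consistent and asymptotically normal. We give a short, self-contained proof for the same estimator. Consistency follows by comparing the maxima of the privacy noise over intervals of equal length. Asymptotic normality follows from one expansion, valid in all three privacy regimes. The proof uses no B-splines, no tail bounds for Laplace sums and no martingale central limit theorem. It works under weaker hypotheses than the original one, and it corrects a factor $2$ in the constant that enters the limit laws.
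\end{abstract}

\tableofcontents

\section{Introduction}

Under local differential privacy (LDP), every record is randomized before the statistician sees it, often by adding Laplace noise \cite{DMNS}. The statistical cost of this constraint has been studied in detail for independent observations, see for example \cite{DJW}. Less is known for data that evolve in time. We refer to \cite{IR} for a recent contribution on Gaussian time series.

For diffusions without privacy constraints, the drift is classically estimated through the contrast given by the Euler scheme \cite{FZ,Kessler}. The case of $N$ possibly interacting paths on a fixed time interval is treated in \cite{AHPP}. Amorino, Gloter and Halconruy \cite{AGH} made this method private for independent paths. At each of $n$ dates, each individual publishes noisy values of one term of the contrast, and of its first $a$ derivatives, on a grid of $L_n$ parameter values. The statistician maximizes the Hermite interpolant of the sum. A related scheme, based on Bernstein polynomials, had been used for private risk minimization in \cite{WGX}.

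The main result of \cite{AGH}, stated there as Theorems 1--3 and Corollary 1, is that this estimator is consistent and asymptotically normal or mixed normal. The rate and the limit depend on whether the privacy noise is negligible, dominant, or comparable to the sampling error. We know of no proof other than the original one. It compares the public and non-private contrasts, and their derivatives, uniformly in the parameter. To do so it uses B-spline expansions, Rosenthal's inequality, Kolmogorov's criterion and exponential bounds for Laplace sums. The asymptotics of the non-private contrast are imported from \cite{AHPP}, where they rest on a martingale central limit theorem.

In this work we reprove the result without showing that the noise is uniformly small. Two observations replace that step.
\begin{itemize}
\item The maxima of the interpolated noise over any two blocks of equally many grid cells have the same law, and their variance is small. They are therefore almost equal, however large they may be, and the noise cannot favour a block far from the true parameter $\ts$. This gives consistency.
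\item To linearize the estimating equation, one only needs difference quotients of the score based at $\ts$. The noise located $m$ cells away enters such a quotient with a weight of order $1/m$. As $\sum m^{-2}<\infty$, a second moment controls all of these quotients at once.
\end{itemize}
The rest is elementary. We interpolate one cell at a time, so that only finitely many fixed polynomials are involved. We group the contrast by individuals, so that the central limit theorem for i.i.d.\ variables suffices. As a by-product, the factors $\sqrt{\log L_n}$, the condition $a>3$ and the comparability of the privacy levels disappear from the hypotheses.

No result of \cite{AGH} or \cite{AHPP} is used, but several ideas come from \cite{AGH}: the separation of interpolation error, truncation and noise, the argument that truncation is inactive, and the fact that two neighbouring noise variables dominate the noise in the score. The Poincar\'e inequality for the Laplace law, with the proof recalled below, is taken from \cite{BL}. Using such an inequality for the variance of a maximum is standard \cite[Chapter 3]{BLM}. So are the use of a Sobolev inequality to obtain uniform convergence and the general scheme for M-estimators, for which see \cite[Chapter 5]{vdV}.

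Section \ref{s:frame} describes the model. Section \ref{s:results} defines the estimator and states the results, which Section \ref{s:concl} compares with those of \cite{AGH}. Four lemmas are stated in Appendix \ref{s:tools}. The theorems are proved in Appendix \ref{s:main} and the lemmas in Appendix \ref{s:prelim}.

\section{Mathematical framework}\label{s:frame}

\subsection{Setting and assumptions}

Fix $T>0$, $\Theta=[0,1]$ and $\ts\in(0,1)$. Let $(X^i,W^i)_{i\ge1}$ be independent copies of $(X,W)$, where
\[
dX_t=b(\ts,X_t)\,dt+\sigma(X_t)\,dW_t,\qquad t\in[0,T].
\]
Here $W$ is a standard Brownian motion, and $X_0$ is independent of $W$ and has moments of all orders. The first $N$ paths are sampled at $t_j=j\Delta_n$, $0\le j\le n$, with $\Delta_n=T/n$. Limits are taken as $n\to\infty$, with $N=N_n\to\infty$ and $N=O(n^q)$ for some $q>0$. The following conditions are Assumptions 1--5 of \cite{AGH}, except that we need the last one only at $\ts$.

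\begin{ass}\label{A1}
Each function $b(\theta,\cdot)$ is bounded, and $b(\theta,\cdot)$ and $\sigma$ are Lipschitz on $\R$.
\end{ass}

\begin{ass}\label{A2}
$\inf_x\sigma^2(x)>0$.
\end{ass}

\begin{ass}\label{A3}
For every $k\ge1$, the derivative $\partial_\theta^kb$ exists and is bounded on $\Theta\times\R$.
\end{ass}

\begin{ass}[Identifiability]\label{A4}
For every $\theta\ne\ts$,
\[
D(\theta):=\int_0^T\E\bigg[\frac{(b(\theta,X_t)-b(\ts,X_t))^2}{\sigma^2(X_t)}\bigg]dt>0.
\]
\end{ass}

\begin{ass}[Invertibility]\label{A5}
$\displaystyle\Sigma:=2\int_0^T\E\bigg[\Big(\frac{\partial_\theta b(\ts,X_t)}{\sigma(X_t)}\Big)^2\bigg]dt>0$.
\end{ass}

\subsection{Problem formulation}

At date $t_j$, individual $i$ publishes a variable $Z_j^i$ drawn from a Markov kernel $Q_j(\cdot\mid X^i_{t_{j-1}},X^i_{t_j})$. The kernel is $\alpha_j$-private if $Q_j(A\mid x,y)\le e^{\alpha_j}Q_j(A\mid x',y')$ for every measurable $A$ and all $x,y,x',y'$. The aim is to estimate $\ts$ from the $Z_j^i$ alone. The levels $\alpha_j\in(0,\infty)$ may depend on $n$ and $N$, and we put
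\[
\frac1{\bar\alpha_2}=\frac1n\sum_{j=1}^n\frac1{\alpha_j^2}.
\]

\section{Statistical procedure and main results}\label{s:results}

\subsection{Privatization mechanism and estimation procedure}

We recall the construction of \cite{AGH}. Fix an integer $a\ge1$ and integers $L=L_n\to\infty$. Let $S$ be a random variable in $[0,1)$, independent of the diffusions, and set
\[
\theta_\ell=\frac{\ell+S}{L}\quad(0\le\ell\le L-1),\qquad\Theta_n=[\theta_0,\theta_{L-1}].
\]
The deterministic grid of \cite{AGH} corresponds to $S=0$, and the random one to $S$ uniform. We call the intervals $[\theta_\ell,\theta_{\ell+1}]$ \emph{cells}. One term of the Euler contrast is
\[
f_j^i(\theta)=\frac{2b(\theta,X^i_{t_{j-1}})(X^i_{t_j}-X^i_{t_{j-1}})-\Delta_nb^2(\theta,X^i_{t_{j-1}})}{\sigma^2(X^i_{t_{j-1}})}.
\]
Let $\tau_n=\sqrt{\Delta_n}\log n$, and let $\varphi$ be a bounded measurable function equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. The public array $Z_j^i$ has entries
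\[
Z^i_{j,\ell,k}=\partial_\theta^kf_j^i(\theta_\ell)\,\varphi\big(\partial_\theta^kf_j^i(\theta_\ell)/\tau_n\big)+\mathcal E^i_{j,\ell,k},\qquad0\le\ell\le L-1,\quad0\le k\le a.
\]
The variables $\mathcal E^i_{j,\ell,k}$ are independent of each other and of everything else, with Laplace density $(2\lambda_j)^{-1}e^{-|x|/\lambda_j}$, where
\[
\lambda_j=2(a+1)L\tau_n/\alpha_j.
\]
This is the Laplace mechanism of \cite{DMNS}, and it is private at level $\alpha_j\sup_x|x\varphi(x)|$. The level is $\alpha_j$ for $\varphi=\mathbf 1_{[-1,1]}$. Our results cover this choice as well as the smooth cut-offs of \cite{AGH}.

For an array $y=(y_{\ell,k})$, let $Hy\in\mathcal C^a(\Theta_n)$ be its Hermite spline. It is the unique function that is a polynomial of degree at most $2a+1$ on each cell and satisfies $(Hy)^{(k)}(\theta_\ell)=y_{\ell,k}$ for all $\ell$ and $k$. (In \cite{AGH} the same function is written in a B-spline basis.) The estimator is any measurable choice of
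\[
\hth\in\operatorname*{argmax}_{\theta\in\Theta_n}\Gamma_n(\theta),\qquad\Gamma_n=\frac1N\sum_{i=1}^N\sum_{j=1}^nHZ_j^i.
\]

\subsection{Main results: consistency and asymptotic normality}

Let $U_n$ be the fractional part of $L\ts-S$, which is the relative position of $\ts$ in its cell. Define
\[
r_{n,N}=\frac{L^2\log n}{\sqrt{\bar\alpha_2}},\qquad\kappa=4(a+1)\sqrt T,\qquad\overline v(u)=(2a+1)^2\binom{2a}{a}^2u^{2a}(1-u)^{2a}.
\]

\begin{thm}[Consistency]\label{th:cons}
Suppose that A\ref{A1}--A\ref{A4} hold and that $L\log n/\sqrt{N\bar\alpha_2}\to0$. Then $\hth\toP\ts$.
\end{thm}

\begin{thm}[Asymptotic normality]\label{th:clt}
Suppose that A\ref{A1}--A\ref{A5} hold and that
\begin{equation}\label{eq:hyp}
\frac{L\,r_{n,N}}{\sqrt N}\to0,\qquad\sqrt N\big(\sqrt{\Delta_n}+L^{-2a-1}\big)=o(1+r_{n,N}).
\end{equation}
Then
\begin{equation}\label{eq:exp}
\Sigma\sqrt N(\hth-\ts)=\sqrt{2\Sigma}\,G_{1,n}+\kappa\,r_{n,N}\sqrt{\overline v(U_n)}\,G_{2,n}+o_\P(1+r_{n,N}),
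\end{equation}
where $G_{1,n}$, $G_{2,n}$ and $S$ are independent, and $G_{1,n}$ and $G_{2,n}$ both converge in law to $\mathcal N(0,1)$.
\end{thm}

The three regimes can be read off from \eqref{eq:exp}. Let $G_1,G_2,U$ be independent, with $G_1,G_2$ standard normal and $U$ uniform on $(0,1)$. Put
\[
\mathcal Z_1=\sqrt{2/\Sigma}\,G_1\sim\mathcal N(0,2\Sigma^{-1}),\qquad\mathcal Z_2=\Sigma^{-1}\sqrt{\overline v(U)}\,G_2.
\]

\begin{cor}\label{cor}
Under the hypotheses of Theorem \ref{th:clt}, the following hold.
\begin{enumerate}
\item[(i)] (Negligible privacy.) If $r_{n,N}\to0$, then $\sqrt N(\hth-\ts)\toL\mathcal Z_1$.
\item[(ii)] (Significant privacy.) If $S$ is uniform and $r_{n,N}\to\infty$, then
\[
\frac{\sqrt{N\bar\alpha_2}}{\kappa L^2\log n}(\hth-\ts)\toL\mathcal Z_2.
\]
\item[(iii)] (Threshold.) If $S$ is uniform and $r_{n,N}\to1/c_p\in(0,\infty)$, then
\[
\frac{\sqrt{N\bar\alpha_2}}{L^2\log n}(\hth-\ts)\toL c_p\mathcal Z_1+\kappa\mathcal Z_2.
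\]
\end{enumerate}
In (ii) and (iii) the convergence is joint with that of $\overline v(U_n)$ to $\overline v(U)$.
\end{cor}

\begin{rem}[The constant]\label{rem}
The limits in \cite{AGH} are printed with $\Sigma_0=\Sigma/2$ in place of $\Sigma$. This has to be corrected: the second derivative of the limiting contrast at $\ts$ is $-2\Sigma_0$, and the non-private score has limiting variance $4\Sigma_0$. Our $\Sigma$ agrees with \cite[Assumption A6]{AHPP}. As a check, take $b(\theta,x)=\theta$ and $\sigma=1$. The non-private contrast is then maximized over $\R$ at $(NT)^{-1}\sum_i(X_T^i-X_0^i)$. The variance of this estimator, multiplied by $N$, is $1/T=2\Sigma^{-1}$, whereas $2\Sigma_0^{-1}=2/T$.
\end{rem}

\section{Concluding remarks}\label{s:concl}

The table lists the rate conditions of \cite{AGH} next to ours, with $r=r_{n,N}$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
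\hline
&\textit{In \cite{AGH}}&\textit{Here}\\
\hline\hline
\textbf{Consistency}&$r\sqrt{\log L}/(L\sqrt N)\to0$&$r/(L\sqrt N)\to0$\\
\hline
\textbf{Asymptotic normality}&&\\
Size of the noise&$Lr\sqrt{\log L}/\sqrt N\to0$&$Lr/\sqrt N\to0$\\
Order of the spline&$a>3$&$a\ge1$\\
Interpolation&$\sqrt NL^{2-a}=o(1+r)$&$\sqrt NL^{-2a-1}=o(1+r)$\\
Discretization&$\sqrt{N\Delta_n}=o(1+r)$&the same\\
Regime (i)&$r\sqrt{\log L}\to0$&$r\to0$\\
Levels in regimes (ii), (iii)&$\max_j\alpha_j=O(\min_j\alpha_j)$&no condition\\
\hline
\end{tabular}
\end{center}

In every row the condition of \cite{AGH} implies ours. Hence Theorem \ref{th:cons} contains Theorem 1 of \cite{AGH}. Parts (i), (ii) and (iii) of Corollary \ref{cor} contain its Theorem 2, Theorem 3 and Corollary 1, with the constant corrected as in Remark \ref{rem}. In particular, the logarithmic gap between the regimes, which \cite{AGH} attributes to technical reasons, is closed. Like those four statements, ours assume $L\to\infty$. We do not consider the separate variant with a fixed grid and a polynomial drift \cite[Section 3.3]{AGH}.

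\appendix
\bigskip
\noindent\textbf{\Large Appendix}

\section{Preliminary results}\label{s:tools}

We work conditionally on $S$, so that the grid is deterministic. Convergence in probability for each value of $S$ implies unconditional convergence, by dominated convergence. We take $n$ so large that $1/L<\ts<1-1/L$. Then $\ts$ is interior to $\Theta_n$, and $\ts=\theta_{\ls}+U_n/L$ for some $\ls\in\{0,\dots,L-2\}$.

The letter $c$ denotes positive constants that do not depend on $n$. We write $\|\cdot\|_\infty$ for the supremum norm of a function on its domain, $\|\cdot\|_p$ for the norm of $L^p(\P)$ and $|\cdot|$ for the Euclidean norm.

\subsection{Hermite interpolation, some tools}

A polynomial of degree at most $2a+1$ with zeros of order $a+1$ at $0$ and at $1$ vanishes. By a dimension count, the derivatives of orders $0,\dots,a$ at these two points are therefore coordinates on the space of polynomials of degree at most $2a+1$. Let $p_{0,k},p_{1,k}$, $0\le k\le a$, be the corresponding basis, so that $p_{\epsilon,k}^{(k)}(\epsilon)=1$ and all other coordinates of $p_{\epsilon,k}$ are zero. After rescaling,
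\begin{equation}\label{eq:H}
Hy\Big(\theta_\ell+\frac uL\Big)=\sum_{k=0}^aL^{-k}\big[y_{\ell,k}\,p_{0,k}(u)+y_{\ell+1,k}\,p_{1,k}(u)\big],\qquad u\in[0,1].
\end{equation}
We write $y_\ell=(y_{\ell,0},\dots,y_{\ell,a})$. For a smooth function $g$ on $\Theta$, $Hg$ is the spline of the array $(g^{(k)}(\theta_\ell))$. Second derivatives of splines are taken cell by cell. As $a\ge1$, $(Hy)'$ is continuous, and hence is a primitive of $(Hy)''$.

\begin{lemma}\label{l:H}
Let $m\in\{0,1,2\}$. With $c$ depending only on $a$,
\begin{enumerate}
\item[(i)] $|(Hy)^{(m)}|\le cL^m(|y_\ell|+|y_{\ell+1}|)$ on $[\theta_\ell,\theta_{\ell+1}]$;
\item[(ii)] $\|(Hg-g)^{(m)}\|_\infty\le cL^{m-2a-2}\|g^{(2a+2)}\|_\infty$;
\item[(iii)] $p_{1,0}'=-p_{0,0}'=\sqrt{\overline v}$ on $[0,1]$.
\end{enumerate}
\end{lemma}

\subsection{Technical results}

Assume A\ref{A1}--A\ref{A3}. The non-private contrast and its limit are
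\[
M_n=\frac1N\sum_{i,j}f_j^i,\qquad M(\theta)=\int_0^T\E\bigg[\frac{2b(\theta,X_t)b(\ts,X_t)-b^2(\theta,X_t)}{\sigma^2(X_t)}\bigg]dt.
\]
Since $b$ and all its $\theta$-derivatives are bounded on $\Theta\times\R$, the function $M$ is smooth, and
\begin{equation}\label{eq:M}
M(\theta)=M(\ts)-D(\theta),\qquad M''(\ts)=-\Sigma.
\end{equation}
The variables $\zeta^i=2\int_0^T\partial_\theta b(\ts,X_t^i)\,\sigma(X_t^i)^{-1}dW_t^i$ are i.i.d.\ and centered, with variance $2\Sigma$.

\begin{lemma}\label{l:M}
For every $k\ge0$, $\|M_n^{(k)}-M^{(k)}\|_\infty\toP0$. Moreover,
\[
\sqrt NM_n'(\ts)=\frac1{\sqrt N}\sum_{i=1}^N\zeta^i+o_\P(1)+O_\P(\sqrt{N\Delta_n}).
\]
\end{lemma}

\begin{lemma}\label{l:trunc}
Let $\Omega_n$ be the event that $\|\partial_\theta^kf_j^i\|_\infty\le\tau_n$ for all $i\le N$, $j\le n$ and $0\le k\le a$. Then $\P(\Omega_n)\to1$.
\end{lemma}

The averaged noise is the array $e$ with entries $e_{\ell,k}=N^{-1}\sum_{i,j}\mathcal E^i_{j,\ell,k}$. These entries are i.i.d.\ and centered, with variance
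\begin{equation}\label{eq:nu}
\nu_n^2=\frac2N\sum_{j=1}^n\lambda_j^2=\frac{\kappa^2r_{n,N}^2}{2NL^2}.
\end{equation}

\begin{lemma}\label{l:noise}
(i) If $\Phi:\R^{L(a+1)}\to\R$ is $1$-Lipschitz for the Euclidean norm, then $\Var\Phi(e)\le2\nu_n^2$.

\noindent(ii) The law of $(e_{\ell+1,0}-e_{\ell,0})/(\sqrt2\,\nu_n)$ does not depend on $\ell$ and converges to $\mathcal N(0,1)$.
\end{lemma}

\section{Proof of main results}\label{s:main}

Put $Y_n=He$ and $R_n=HM_n-M$. On $\Omega_n$ the truncation is inactive, so the linearity of $H$ gives
\begin{equation}\label{eq:dec}
\Gamma_n=HM_n+Y_n=M+R_n+Y_n.
\end{equation}
By Lemma \ref{l:M}, $\|M_n^{(2a+2)}\|_\infty=O_\P(1)$. Applying Lemma \ref{l:H}(ii) to $M_n$, and Lemma \ref{l:M} to $M_n-M$, we get
\begin{equation}\label{eq:R}
\|R_n\|_\infty+\|R_n''\|_\infty\toP0,\qquad(HM_n)'(\ts)=M_n'(\ts)+O_\P(L^{-2a-1}).
\end{equation}

\subsection{Consistency}

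\begin{proof}[Proof of Theorem \ref{th:cons}]
By \eqref{eq:nu}, the rate condition means that $\nu_n\to0$. Fix a small $\varepsilon>0$. By \eqref{eq:M}, A\ref{A4} and the continuity of $M$, we can choose $\delta>0$ such that $[\ts-\delta,\ts+\delta]\subset(0,1)$ and
\begin{equation}\label{eq:gap}
\mu:=\min_{|\theta-\ts|\le\delta}M(\theta)>\max_{|\theta-\ts|\ge\varepsilon}M(\theta).
\end{equation}
Call a union of $\lfloor\delta L\rfloor$ consecutive cells a \emph{block}. For large $n$, its length lies in $[\delta/2,\delta]$. So $\Theta_n$ is the union of a fixed number $J=\lceil2/\delta\rceil$ of blocks $B_1,\dots,B_J$, which may overlap or coincide. Number them so that $\ts\in B_1$, and let $F_h=\max_{B_h}Y_n$.

By \eqref{eq:H}, every $F_h$ is the same function of the vectors $e_\ell$ at the grid points of $B_h$. Thus all the $F_h$ have the same mean. By Lemma \ref{l:H}(i) with $m=0$, each $F_h$ is a $c$-Lipschitz function of $e$, and Lemma \ref{l:noise}(i) gives $\Var F_h\le c\nu_n^2$. As $J$ is fixed, Chebyshev's inequality yields
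\[
\max_hF_h-F_1\toP0.
\]
Now compare $\hth$ with a point $\theta'\in B_1$ at which $Y_n(\theta')=F_1$. On $\Omega_n$,
\[
M(\hth)+\|R_n\|_\infty+\max_hF_h\ \ge\ \Gamma_n(\hth)\ \ge\ \Gamma_n(\theta')\ \ge\ \mu-\|R_n\|_\infty+F_1.
\]
Hence $M(\hth)\ge\mu-o_\P(1)$, and \eqref{eq:gap} shows that $\P(|\hth-\ts|\ge\varepsilon)\to0$.
\end{proof}

\subsection{Asymptotic normality}

\begin{proof}[Proof of Theorem \ref{th:clt}]
By \eqref{eq:nu}, the first condition in \eqref{eq:hyp} means that $L^2\nu_n\to0$. In particular, Theorem \ref{th:cons} applies.

\medskip\noindent\textbf{Step 1: difference quotients of the noise.}
Set
\[
K_n=\max_\ell\frac{|e_\ell|}{1+|\ell-\ls|}.\qquad\text{Then}\qquad\E K_n^2\le\sum_{m\in\mathbb Z}\frac{(a+1)\nu_n^2}{(1+|m|)^2}=c\nu_n^2.
\]
If $\theta\in[\theta_\ell,\theta_{\ell+1}]$, then $|\ell-\ls|\le1+L|\theta-\ts|$. So Lemma \ref{l:H}(i) gives
\[
|Y_n^{(m)}(\theta)|\le cK_nL^m(1+L|\theta-\ts|),\qquad\theta\in\Theta_n,\quad m=1,2.
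\]
If $|\theta-\ts|\le1/L$, integrate the bound for $m=2$ between $\ts$ and $\theta$. Otherwise, use the bound for $m=1$ at both points. The two cases together give
\begin{equation}\label{eq:secant}
\sup_{\theta\in\Theta_n\setminus\{\ts\}}\frac{|Y_n'(\theta)-Y_n'(\ts)|}{|\theta-\ts|}\le cL^2K_n\toP0.
\end{equation}

\medskip\noindent\textbf{Step 2: linearization.}
Let $A_n=(\Gamma_n'(\hth)-\Gamma_n'(\ts))/(\hth-\ts)$, with $A_n=-\Sigma$ if $\hth=\ts$. On $\Omega_n$, split this quotient according to $\Gamma_n=M+R_n+Y_n$. The contribution of $M$ tends to $M''(\ts)=-\Sigma$ by consistency. That of $R_n$ is at most $\|R_n''\|_\infty$ in absolute value, and that of $Y_n$ is bounded by \eqref{eq:secant}. Hence $A_n\toP-\Sigma\ne0$. With probability tending to one, $\hth$ is interior to $\Theta_n$, so that $\Gamma_n'(\hth)=0$ and
\begin{equation}\label{eq:lin}
\Sigma(\hth-\ts)=-\frac{\Sigma}{A_n}\,\Gamma_n'(\ts)=(1+o_\P(1))\,\Gamma_n'(\ts).
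\end{equation}

\medskip\noindent\textbf{Step 3: the score.}
Define
\[
G_{1,n}=\frac1{\sqrt{2\Sigma N}}\sum_{i=1}^N\zeta^i,\qquad G_{2,n}=\frac{e_{\ls+1,0}-e_{\ls,0}}{\sqrt2\,\nu_n}.
\]
Both converge in law to $\mathcal N(0,1)$, by the classical central limit theorem and Lemma \ref{l:noise}(ii). The first depends only on the diffusions. The second depends only on the noise and on $S$, and its conditional law given $S$ does not depend on $S$. So $G_{1,n}$, $G_{2,n}$ and $S$ are independent.

Lemma \ref{l:M}, \eqref{eq:R} and the second condition in \eqref{eq:hyp} give
\[
\sqrt N(HM_n)'(\ts)=\sqrt{2\Sigma}\,G_{1,n}+o_\P(1+r_{n,N}).
\]
Next, differentiate \eqref{eq:H} with $y=e$ at $\ts$. The term $k=0$ is given by Lemma \ref{l:H}(iii), and the term of index $k\ge1$ is $O_\P(L^{1-k}\nu_n)$. Using \eqref{eq:nu}, we find
\begin{align*}
\sqrt N\,Y_n'(\ts)&=\sqrt NL\sqrt{\overline v(U_n)}\,(e_{\ls+1,0}-e_{\ls,0})+O_\P(\sqrt N\nu_n)\\
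&=\kappa\,r_{n,N}\sqrt{\overline v(U_n)}\,G_{2,n}+O_\P(r_{n,N}/L).
\end{align*}
By \eqref{eq:dec}, $\sqrt N\,\Gamma_n'(\ts)$ therefore has the form of the right-hand side of \eqref{eq:exp}. In particular it is $O_\P(1+r_{n,N})$, and \eqref{eq:lin} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Part (i) is immediate from \eqref{eq:exp}, because $\overline v$ is bounded. If $S$ is uniform, so is $U_n$, since the uniform law modulo $1$ is invariant under reflection and translation. Then $(G_{1,n},G_{2,n},U_n)\toL(G_1,G_2,U)$ by independence. Divide \eqref{eq:exp} by $\kappa\Sigma r_{n,N}$ for (ii), or by $\Sigma r_{n,N}$ for (iii), and apply Slutsky's lemma.
\end{proof}

\section{Proof of preliminary results}\label{s:prelim}

We use the textbook moment bounds for an equation with Lipschitz coefficients whose initial value has all moments \cite[Problem 5.3.15]{KS}: for every $p\ge2$ and $s,t\in[0,T]$,
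\begin{equation}\label{eq:mom}
\|X_t\|_p\le c(p),\qquad\|X_t-X_s\|_p\le c(p)|t-s|^{1/2}.
\end{equation}
We drop the index $i$ when dealing with a single path.

\subsection{Proof of Lemma \ref{l:H}}

Part (i) follows by differentiating \eqref{eq:H}. For (ii), fix a cell $[\theta_\ell,\theta_{\ell+1}]$. As $H$ reproduces polynomials of degree at most $2a+1$, we may subtract from $g$ its Taylor polynomial of that degree at $\theta_\ell$. Then $|g^{(k)}|\le L^{k-2a-2}\|g^{(2a+2)}\|_\infty$ on the cell for $k\le2a+2$. This bounds $g^{(m)}$ as required, and inserting it in \eqref{eq:H} bounds $(Hg)^{(m)}$.

For (iii), $p_{1,0}'$ has degree at most $2a$ and zeros of order $a$ at $0$ and $1$, so it is a multiple of $u^a(1-u)^a$. Its integral over $[0,1]$ is $1$, so the factor is $(2a+1)!/(a!)^2=(2a+1)\binom{2a}a$. Finally $p_{0,0}+p_{1,0}=1$, because both sides have the same coordinates.\qed

\subsection{Proof of Lemma \ref{l:M}}

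Each $\partial_\theta^kb(\theta,\cdot)$ is continuous. This holds for $k=0$ by A\ref{A1}, and follows by induction, since by A\ref{A3} the difference quotients in $\theta$ of $\partial_\theta^kb$ converge uniformly in $x$.

Write $\bar X_t=X_{t_{j-1}}$ for $t\in(t_{j-1},t_j]$, and $g(\theta,x,y)=[2b(\theta,x)b(\ts,y)-b^2(\theta,x)]/\sigma^2(x)$. The function $M_n$ is the average of $N$ independent copies of $m_n=\sum_jf_j$. Differentiating this finite sum and then using the equation for $X$, we get
\[
m_n^{(k)}(\theta)=\int_0^T\partial_\theta^kg(\theta,\bar X_t,X_t)\,dt+\int_0^T\frac{2\partial_\theta^kb(\theta,\bar X_t)}{\sigma^2(\bar X_t)}\,\sigma(X_t)\,dW_t.
\]
The first integrand is uniformly bounded and converges to $\partial_\theta^kg(\theta,X_t,X_t)$. The second integral is centered, and bounded in $L^2(\P)$ uniformly in $n$ and $\theta$ by \eqref{eq:mom}. Thus $\E M_n^{(k)}(\theta)\to M^{(k)}(\theta)$ boundedly and $\Var M_n^{(k)}(\theta)\le c/N$. By dominated convergence, $\E\int_0^1|M_n^{(k)}-M^{(k)}|\,d\theta\to0$ for every $k$. The first claim follows from the inequality $\|\psi\|_\infty\le\int_0^1(|\psi|+|\psi'|)$, valid for $\psi\in\mathcal C^1([0,1])$.

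For the second claim, let $w(x)=2\partial_\theta b(\ts,x)/\sigma^2(x)$, which is bounded and continuous. Then $\rho_n:=m_n'(\ts)-\zeta$ equals
\[
\int_0^T\big(w(\bar X_t)-w(X_t)\big)\sigma(X_t)\,dW_t+\int_0^Tw(\bar X_t)\big(b(\ts,X_t)-b(\ts,\bar X_t)\big)\,dt.
\]
The first term is centered and tends to $0$ in $L^2(\P)$, by It\^o's isometry and dominated convergence. The second has $L^2(\P)$-norm at most $c\sqrt{\Delta_n}$, by A\ref{A1} and \eqref{eq:mom}. By independence,
\[
\E\bigg[\Big(\frac1{\sqrt N}\sum_{i=1}^N\rho_n^i\Big)^2\bigg]=\Var\rho_n+N(\E\rho_n)^2\le o(1)+cN\Delta_n,
\]
which proves the claim.\qed

\subsection{Proof of Lemma \ref{l:trunc}}

Write $X_{t_j}-X_{t_{j-1}}=\sigma(X_{t_{j-1}})(W_{t_j}-W_{t_{j-1}})+\eta_j$, where
\[
\eta_j=\int_{t_{j-1}}^{t_j}b(\ts,X_t)\,dt+\int_{t_{j-1}}^{t_j}\big(\sigma(X_t)-\sigma(X_{t_{j-1}})\big)\,dW_t.
\]
The Burkholder--Davis--Gundy inequality and \eqref{eq:mom} give $\|\eta_j\|_p\le c(p)\Delta_n$ for every $p\ge2$. By A\ref{A1}--A\ref{A3},
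\[
\max_{k\le a}\|\partial_\theta^kf_j\|_\infty\le c\big(|W_{t_j}-W_{t_{j-1}}|+|\eta_j|+\Delta_n\big).
\]
By the Gaussian tail bound and Markov's inequality, for large $n$ this exceeds $\tau_n$ with probability at most $2\exp(-c\log^2n)+c(p)\Delta_n^{p/2}$. Take $p>2(q+1)$ and sum over the $Nn=O(n^{q+1})$ pairs $(i,j)$.\qed

\subsection{Proof of Lemma \ref{l:noise}}

(i) Let $\xi$ be a Laplace variable with scale $\lambda$, and let $g$ be Lipschitz with $g(0)=0$. Integration by parts on each half-line gives
\[
\E g(\xi)^2=2\lambda\,\E[\operatorname{sgn}(\xi)g(\xi)g'(\xi)]\le2\lambda\|g(\xi)\|_2\|g'(\xi)\|_2.
\]
Hence $\Var g(\xi)\le4\lambda^2\E g'(\xi)^2$ for every Lipschitz $g$. By the Efron--Stein inequality \cite[Theorem 3.1]{BLM}, the variance of a square integrable function of independent variables is at most the sum of its expected variances in each variable, the others being fixed. Apply this to $\Phi(e)$ as a function of the $\mathcal E^i_{j,\ell,k}$. Since $e$ has a density, the Lipschitz function $\Phi$ is almost surely differentiable at $e$, and
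\[
\Var\Phi(e)\le\sum_{i,j,\ell,k}\frac{4\lambda_j^2}{N^2}\,\E\big[(\partial_{\ell,k}\Phi(e))^2\big]=2\nu_n^2\,\E|\nabla\Phi(e)|^2\le2\nu_n^2.
\]

(ii) The characteristic function at $t$ is $\prod_j(1+x_j)^{-2N}$, where $x_j=t^2\lambda_j^2/(2N^2\nu_n^2)$. By \eqref{eq:nu}, $\sum_jx_j=t^2/(4N)$. As $1+\sum_jx_j\le\prod_j(1+x_j)\le\exp(\sum_jx_j)$, the characteristic function lies between $\exp(-t^2/2)$ and $(1+t^2/(4N))^{-2N}$. It therefore converges to $\exp(-t^2/2)$.\qed

\end{document}
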